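# Characterizing Random Serial Dictatorship for up to Four Agents: A Short Proof

Claude

*Autonomous unpublished manuscript*

Consider $n$ agents with strict preferences over $n$ houses. Brandt, Greger, and Romen (2023) state that, for $n\le5$, random serial dictatorship (RSD) is the only rule satisfying equal treatment of equals, support efficiency, and localizedness. They have withdrawn the underlying computation, and the statement is now known to be true for $n\le4$ and false for $n\ge5$. We give short, self-contained proofs of both facts. The proof for four agents needs neither a computer nor an enumeration of profiles. We also prove by hand their theorem that, for every $n\ge3$, the set of strategyproof and *ex post* efficient rules has an extreme point that is not deterministic.

## 1 Introduction

In the house allocation problem, $n$ houses have to be distributed among $n$ agents who rank them strictly. A *serial dictatorship* lets the agents pick houses in a fixed order, and *random serial dictatorship* (RSD) draws this order uniformly at random. RSD treats equals equally, is *ex post* efficient, and is strategyproof. Bogomolnaia and Moulin (2001) showed that no other rule has these properties when $n=3$.

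Brandt et al. (2023) turned the question for larger $n$ into one about the rank of a matrix by relaxing efficiency to *support efficiency* and strategyproofness to *localizedness*. They report a computer-aided proof by Sandomirskiy for symmetric rules and $n\le4$. Their Theorem 1 asserts the characterization without symmetry for $n\le5$, although a footnote to their title withdraws the computation. The case $n=5$ is in fact false: building on Erdil (2014), Basteck and Ehlers (2025) found other rules that satisfy even the original axioms whenever $n\ge5$.

The strongest correct form of the theorem thus concerns $n\le4$. Ben Zaquen and Holzman (2026) proved it without a computer, as part of a classification for all numbers of agents and houses. Their proof for four agents is an induction on the disagreement within a profile, completed by an exhaustive case analysis.

Brandt et al. also ask whether every strategyproof and *ex post* efficient rule is a mixture of deterministic rules of this kind. For strategyproofness alone, Pycia and Ünver (2015) had given a negative answer. Theorem 2 of Brandt et al. does the same for both axioms and all $n\ge3$. It rests on a three-agent rule that was found by linear programming and is listed profile by profile.

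This paper contributes simpler proofs of these known results. For the characterization, we study the probability that an agent receives one of her $k$ best houses, rather than solving profiles one at a time. Section 2 defines the axioms, and Section 3 derives two elementary tools. Section 4 proves the characterization for $n\le4$. Section 5 refutes it for $n\ge5$ and proves the theorem on extreme points by changing RSD at six profiles. Section 6 concludes.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents and $H$ a set of $n$ houses. The letters $a,b,c,d,e$ denote distinct houses. Rankings are written as words, best house first. We write $ab{\ast}$ for any ranking that begins with $ab$; different occurrences may denote different rankings. A *top set* of a ranking consists of its $k$ best houses for some $k\ge0$.

A *profile* $R$ lists one ranking per agent. A *rule* $f$ maps each profile to a bistochastic matrix, whose entry $f(R,i,h)$ in row $i$ and column $h$ is the probability that agent $i$ receives house $h$. The rule is *deterministic* if all entries are $0$ or $1$. We say that $i$ *cannot get* $h$ at $R$ if no serial dictatorship gives $h$ to $i$.

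**Definition 1.** A rule $f$ is *ex post efficient* if each $f(R)$ is a convex combination of assignments that are Pareto efficient at $R$. It is *support efficient* if $f(R,i,h)=0$ whenever $i$ cannot get $h$ at $R$.

**Definition 2.** A rule is *strategyproof* if no agent can increase the probability of one of her top sets by misreporting. It is *localized* (Gibbard, 1977) if an agent who swaps two adjacent houses in her ranking keeps her probabilities for all other houses.

**Definition 3.** A rule satisfies *equal treatment of equals* if agents with the same ranking have the same row.

RSD satisfies all of these axioms. *Ex post* efficiency implies support efficiency because the efficient assignments are exactly the outcomes of serial dictatorships (Abdulkadiroğlu and Sönmez, 1998). Under a strategyproof rule, two reports of an agent that share a top set give her the same probability for that set. Hence, strategyproofness implies localizedness.

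## 3 A view on the problem via top sets

A *deviation* is a family of real matrices $\Delta(R)$ with zero row and column sums that satisfies the equations defining support efficiency, localizedness, and equal treatment of equals. If a rule $f$ satisfies these three axioms, then $f-\mathrm{RSD}$ is a deviation. In Sections 3 and 4, we fix a deviation $\Delta$, and all rows, columns, and entries refer to it.

Let $T$ list the rankings of all agents other than $i$. For $S\subseteq H$, give $i$ any ranking with top set $S$, call the resulting profile $R$, and define
$$[S\mid T]=\sum_{h\in S}\Delta(R,i,h).$$
The choice of ranking is irrelevant. Any two choices are connected by adjacent swaps inside or outside of $S$, and such swaps preserve the sum by localizedness and the zero row sum. This observation is standard (see, e.g., Csáji and Pejó, 2026, Lemma 2).

We omit braces, as in $[ab\mid T]$. Note that $[\emptyset\mid T]=[H\mid T]=0$. If agent $i$ faces $T$ at a profile $R$ and ranks exactly the houses in $U$ above $h$, then
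$$\Delta(R,i,h)=[U\cup\{h\}\mid T]-[U\mid T].$$

We do not assume that $\Delta$ is symmetric. However, renaming agents or houses turns deviations into deviations, so whatever we prove for all deviations may be applied after renaming. In equations derived from a given profile, each ranking stays with its agent.

A *run* of $T$ lets some of the agents in $T$ pick their best available house, one after another.

**Lemma 1.** If every run of $T$ that takes all houses in $S$ also takes $h$, then $[S\cup\{h\}\mid T]=[S\mid T]$. If no run takes all houses in $S$, then $[S\mid T]=0$.

*Proof.* For $h\notin S$, an agent who faces $T$ and ranks exactly $S$ above $h$ cannot get $h$. This proves the first claim. For the second, add the houses outside $S$ one at a time. ∎

For example, if two rankings in $T$ begin with $a$, then a run that does not take $a$ involves neither of these agents. For $n=4$, this yields
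$$[S\mid a{\ast},a{\ast},z]=[S\cup\{a\}\mid a{\ast},a{\ast},z]\tag{1}$$
whenever $S$ contains a house other than the top choice of $z$. Here, both sides refer to the same three rankings.

The second tool packages the familiar combination of misreports and equal treatment used, e.g., by Bogomolnaia and Moulin (2001). An agent *resembles* a ranking $s$ at $h$ if she ranks the same set of houses above $h$ as $s$ does.

**Lemma 2.** Fix a house $h$ and a ranking $s$. Let $\mathcal F$ be a set of profiles that is closed under letting an agent who resembles $s$ at $h$ switch to $s$. If, throughout $\mathcal F$, all agents who do not resemble $s$ at $h$ have entry $0$ in column $h$, then column $h$ vanishes throughout $\mathcal F$.

*Proof.* We use induction on the number of agents who resemble $s$ but do not report it. Such an agent can switch to $s$ without changing her entry, which is therefore $0$ by induction. Only the entries of agents who report $s$ remain. They are equal and sum to $0$. ∎

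## 4 Showing that all deviations vanish

In Lemmas 3 to 5, let $n=4$ and $H=\{a,b,c,d\}$.

### 4.1 First and second choices

**Lemma 3.**

- (i) $[a\mid T]=0$ if $a$ is a top choice in $T$.
- (ii) $[ab\mid T]=0$ if the set of top choices in $T$ is $\{a,b\}$.
- (iii) $[ab\mid p,p',c{\ast}]=[ab\mid p,b{\ast},c{\ast}]=0$ if $p,p'\in\{ab{\ast},ad{\ast}\}$.

*Proof.* *Step 1.* Consider the profiles in which $a$ is ranked first at least twice and every other house at most once. As long as $a$ is available, every agent picks her top choice, so only agents who rank $a$ first can get it. Applying Lemma 2 to column $a$ with $s=abcd$ proves (i), unless a house other than $a$ is ranked first twice in $T$.

*Step 2.* Let $x\in\{c{\ast},acdb\}$ and $y\in\{ab{\ast},ad{\ast}\}$, or let $x=y=acdb$. We claim that
$$[ab\mid x,y,z]=0\qquad\text{for } z\in\{ab{\ast},b{\ast}\}.\tag{2}$$
Consider column $b$ at the profiles $(x,y,z,ab{\ast})$. As long as $b$ is available, the agents with rankings $ab{\ast}$ or $b{\ast}$ have taken no house other than $a$. There are at most two other agents, and they cannot get $b$. If both report $acdb$, each finds $c$ or $d$ available. Otherwise, the first gets $c$ at worst and the second, if there is one, gets $d$ at worst.

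For $z=ab{\ast}$, Lemma 2 with $s=abcd$ shows that the column vanishes. Thus, $[ab\mid x,y,z]=[a\mid x,y,z]=0$ by Step 1. For $z=b{\ast}$, the entry of agent 3 is $[b\mid x,y,ab{\ast}]=[ab\mid x,y,ab{\ast}]=0$ by (1), and the same argument applies. This proves (2). It also proves (iii), except for the triple $(ad{\ast},ad{\ast},c{\ast})$, where no run takes $b$ and Lemma 1 applies.

*Step 3.* To finish (i), let $T=(p,q,q')=(a{\ast},b{\ast},b{\ast})$. We use induction on the number of rankings in $T$ with top set $\{a,b\}$, simultaneously for all namings of the houses. Name $c$ and $d$ so that $p\in\{ab{\ast},ad{\ast}\}$, and let $s=acdb$.

Consider column $a$ at the two profiles $(s,y,q,q')$ with $y\in\{p,s\}$. Agent 3 can get $a$ only by preceding agents 1 and 2, and hence only if $q=ba{\ast}$. In that case, her entry is
$$[ab\mid s,y,q']-[b\mid s,y,q'].$$
The first term vanishes by (2). The second vanishes by induction because $(s,y,q')$ contains fewer rankings with top set $\{a,b\}$ than $T$. The same holds for agent 4, so Lemma 2 gives $[a\mid T]=0$.

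*Step 4.* For (ii), we may assume $T=(a{\ast},a{\ast},b{\ast})$. Consider column $a$ at the profiles $(a{\ast},a{\ast},b{\ast},ba{\ast})$. The first two entries vanish by (i), and agent 3 can get $a$ only if she reports $ba{\ast}$. Lemma 2 with $s=bacd$ gives $[ab\mid T]=[b\mid T]=0$. ∎

### 4.2 Last choices

Write $L(T)=[abc\mid T]$. An agent who faces $T$ and ranks $d$ last has entry $-L(T)$ in column $d$. Lemma 3 has two consequences for $L$.

**(A)** *At a profile $(a{\ast},a{\ast},b{\ast},b{\ast})$, the row of an agent who faces $T$ and prefers $c$ to $d$ vanishes if and only if $L(T)=0$.*

To see this, assume that she ranks $a$ first. She can get $b$ only if she reports $ab{\ast}$, so her entries for $a$ and $b$ vanish by Lemma 3. Her entry for $c$ is $[abc\mid T]-[ab\mid T]$ or $[ac\mid T]-[a\mid T]$. Both equal $L(T)$ by Lemma 3 and (1). The row sum determines her entry for $d$.

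**(B)** *If $p,p'\in\{ab{\ast},ad{\ast}\}$, $q=b{\ast}$, and $r=c{\ast}$, then*
$$\mathbf 1_{p=abcd}\,L(p',q,r)+\mathbf 1_{p'=abcd}\,L(p,q,r)+\mathbf 1_{c\succ_q d}\,L(p,p',r)+L(p,p',q)=0.$$

The four terms are the entries of column $c$ at $(p,p',q,r)$:

- No run of $(p',q,r)$ takes $d$, so agent 1 can get $c$ only if $p=abcd$. Her entry is then $L(p',q,r)$ by Lemma 3(iii). Agent 2 is analogous.
- Agent 3 can get $c$ only by preceding agent 4. Agents 1 and 2 alone cannot take both $b$ and $d$, so she must prefer $c$ to $d$. Her entry is then $L(p,p',r)-[ab\mid p,p',r]=L(p,p',r)$ by (1) and Lemma 3(iii).
- In a run of $(p,p',q)$, only the third agent to move can take $c$, and only after $a$ and $b$ are gone. The entry of agent 4 is therefore $[c\mid p,p',q]=L(p,p',q)$.

**Lemma 4.** If the rankings in $T$ do not all have the same top choice, then $[S\mid T]=0$ whenever $|S|=3$.

*Proof.* It suffices to show that $L(T)=0$. If $d$ is a top choice in $T$, no run takes all of $a,b,c$. We thus assume that all top choices lie in $\{a,b,c\}$.

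*Step 1: $L(abcd,abcd,q)=0$ for $q\in\{b{\ast},c{\ast}\}$.* Apply Lemma 2 to column $d$ and the profiles in which everyone ranks $d$ last. This shows that $L$ vanishes on all triples of rankings that end with $d$.

Now suppose that $q$ does not end with $d$. Let $U$ be the set of houses above $d$ in $q$, and obtain $s$ from $q$ by moving $d$ to the end. By Lemma 2, it suffices to show that agent 4 has entry $0$ in column $d$ at the profiles $(s,x,y,q)$ with $x,y\in\{abcd,s\}$. No run of $T'=(s,x,y)$ takes $d$, so this entry is $-[U\mid T']$.

If $T'=(s,s,s)$, then $[U\mid T']=0$ because $\Delta(s,s,s,s)=0$. Otherwise, parts (i) and (ii) of Lemma 3 apply unless $U=\{b,c\}$. In that case, part (iii) applies if $s$ occurs twice in $T'$. If $s$ occurs once, then $[bc\mid T']=L(T')=0$ by (1).

*Step 2: $L(a{\ast},b{\ast},c{\ast})=0$ if one of the three rankings ends with $d$, and $L(a{\ast},a{\ast},bcad)=0$.* For the first claim, rename $a,b,c$ so that the ranking in question is $abcd$, and use (B) with $p=p'=abcd$. The last two terms vanish by Step 1, and the first two are equal by equal treatment of equals.

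For the second claim, consider a profile $(a{\ast},a{\ast},bcad,bcad)$. Agents 1 and 2 face triples $T'=(a{\ast},bcad,bcad)$. We have $[abc\mid T']=0$ by Step 1, and $[abd\mid T']=0$ because no run takes $d$. By (A), rows 1 and 2 vanish. The other two rows are equal and hence vanish as well, so (A) gives the claim.

*Step 3: all triples except $(ab{\ast},ac{\ast},b{\ast})$, up to renaming $a,b,c$.* Let $p,p'\in\{ab{\ast},ad{\ast}\}$. We use (B) three times, together with Step 2.

- Setting $q=bcad$ gives $L(p,p',r)=0$ for all $r=c{\ast}$.
- Setting $r=cabd$ then gives $L(p,p',q)=0$ for all $q=b{\ast}$.
- Setting $p=abcd\ne p'$ finally gives $L(p',q,r)=0$ for all $q=b{\ast}$ and $r=c{\ast}$.

The case $p'=abcd$ of the last statement is in Step 2. Together with their versions in which $b$ and $c$ are interchanged, these statements prove the claim.

*Step 4: $T=(p,p',q)=(ab{\ast},ac{\ast},b{\ast})$.* Let $q'=q$ if $q$ ranks $c$ above $d$. Otherwise, obtain $q'$ from $q$ by interchanging $c$ and $d$. Consider the profile $(p,p',q,q')$.

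Either both or neither of $q,q'$ rank $a$ second, so rows 1 and 2 vanish by Step 3 and (A). If $q'=q$, the remaining rows are equal and vanish. If $q'\ne q$, then $[abd\mid p,p',q']=0$ by Step 3 with $c$ and $d$ interchanged. Row 3 then vanishes by (A), and so does row 4. In both cases, applying (A) to agent 4 gives $L(T)=0$. ∎

### 4.3 From top sets to profiles

**Lemma 5.** $\Delta$ vanishes at every profile $(p,p',q,r)=(a{\ast},a{\ast},b{\ast},c{\ast})$.

*Proof.* By Lemmas 3(i) and 4, each row is governed by a single number. If agent 1 ranks $h$ second, her entry for $h$ is $[ah\mid p',q,r]$, her entry for her third choice is the negative of this, and her other entries are $0$. For $h=d$, this number is $0$ by Lemma 1. Agent 2 is analogous. By (1), row 3 vanishes if and only if its entry $[ab\mid p,p',r]$ in column $b$ does. Likewise, row 4 vanishes if and only if its entry $[ac\mid p,p',q]$ in column $c$ does.

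If $p,p'\in\{ab{\ast},ad{\ast}\}$, the first three rows vanish by Lemma 3(iii), and hence so does the fourth. The case $p,p'\in\{ac{\ast},ad{\ast}\}$ is symmetric. We may therefore assume $p=ab{\ast}$ and $p'=ac{\ast}$.

First, fix $q=bd{\ast}$. Row 1 vanishes by Lemma 3(iii) with $a$ and $b$ interchanged, and agent 3 cannot get $c$. Column $c$ thus reads
$$[ac\mid p,q,r]+[ac\mid p,p',q]=0.$$
For $r=ca{\ast}$, the first term vanishes by Lemma 3(iii) after renaming. The second term does not depend on $r$, so both terms vanish for every $r=c{\ast}$. Thus, rows 1, 2, and 4 vanish. So does row 3, which means that $[ab\mid p,p',r]=0$ for every $r=c{\ast}$. Symmetrically, $[ac\mid p,p',q]=0$ for every $q=b{\ast}$.

Consequently, rows 3 and 4 vanish for all $q$ and $r$. If $p=abdc$, column $c$ shows that row 2 vanishes, and hence row 1 does too. The number $[ab\mid p',q,r]$ that governs row 1 does not depend on $p$. Row 1, and with it row 2, therefore also vanishes for $p=abcd$. ∎

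**Theorem 1.** For $n\le4$, every rule that satisfies equal treatment of equals, support efficiency, and localizedness coincides with RSD.

*Proof.* We show that every deviation is zero. A deviation vanishes at profiles with distinct top choices by support efficiency, and at profiles with identical rankings by equal treatment of equals. This settles $n\le2$.

Let $n=3$. The argument in Step 1 of Lemma 3 shows that column $a$ vanishes whenever two or more agents rank $a$ first. At $(abc,abc,acb)$, agent 3 cannot get $b$, so her row vanishes and so do the two equal rows. This settles all profiles with a common top choice. At $(p,p',b{\ast})$ with $p,p'=a{\ast}$, the entry of agent 3 for $b$ is therefore $[b\mid p,p']=[ab\mid p,p']=0$, and her row vanishes. The other two agents either have equal rows, or one of them reports $acb$ and cannot get $b$. In both cases, their rows vanish.

Let $n=4$. By (A) and Lemmas 4 and 5, $\Delta$ vanishes whenever no house is ranked first more than twice. Now suppose that exactly $k$ agents rank $a$ first, for $k=3$ and then for $k=4$. Let one of them face $T$. We have $[a\mid T]=0$ by Lemma 3(i). Each of her larger top sets $S$ is also a top set of a ranking that does not begin with $a$. Switching to that ranking leads to a profile that is already settled, so $[S\mid T]=0$. Hence, these $k$ rows vanish. At most one row is left, and it vanishes by the column sums. ∎

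## 5 Further Results

### 5.1 Five or more agents

The idea of the following construction is due to Erdil (2014) and Basteck and Ehlers (2025): one agent is made slightly better off, and another absorbs the change regardless of her report. The verification is brief because we only need the weak axioms.

**Theorem 2.** For every $n\ge5$, some rule other than RSD satisfies equal treatment of equals, support efficiency, and localizedness.

*Proof.* Fix $n-2$ rankings: $t_1=cad{\ast}$, $t_2=cbd{\ast}$, $t_3=ce{\ast}$, and one ranking beginning with $h$ for each $h\notin\{a,b,c,d,e\}$.

For distinct agents $i$ and $j$, define a matrix $D^{ij}(R)$ as follows. It is zero unless the other agents report the fixed rankings in some order and $i$ prefers both $a$ and $b$ to both $d$ and $e$. In that case, let $x$ be the worse of $a,b$ and $y$ the better of $d,e$ according to $i$. The entries $(i,x)$ and $(j,y)$ are $1$, the entries $(i,y)$ and $(j,x)$ are $-1$, and all others are $0$. Let
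$$f=\mathrm{RSD}+\frac1{n^2\,n!}\sum_{i\ne j}D^{ij}.$$

RSD is positive in all four entries. By symmetry, assume $x=b$, and let the agents with top choices outside $\{a,\dots,e\}$ among the fixed rankings pick first. The orders $(t_3,t_1,i)$ and $(t_3,t_1,t_2,i)$ then give $i$ the houses $b$ and $y$. The orders $(t_2,i,t_1,t_3)$, $(t_1,i,t_2,t_3)$, and $(t_3,i,t_1,t_2)$ leave $b$, $d$, and $e$, respectively, to $j$. Positive entries of RSD are at least $1/n!$, so $f$ is a support efficient rule.

Each $D^{ij}$ is localized. Row $j$ does not depend on the report of $j$, and all rows other than $i$ and $j$ are zero. When the fixed rankings are reported, the sum of row $i$ over a top set $S$ of agent $i$ is $1$ if $S\cap\{a,b,d,e\}=\{a,b\}$ and $0$ otherwise. This depends only on $S$.

The definition of $f$ is invariant under renaming agents, which implies equal treatment of equals. Finally, if two agents report $abcde{\ast}$ and $edcba{\ast}$ and the others report the fixed rankings, exactly one $D^{ij}$ is nonzero. Hence, $f\ne\mathrm{RSD}$. ∎

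The deviations form the kernel of the constraint matrix of Brandt et al. The proofs of Theorems 1 and 2 therefore show that this matrix has rank $n^2\,n!^n$ if and only if $n\le4$.

### 5.2 Deterministic extreme points

We first show that deterministic rules obey a linear identity. For a rule $g$ with $n=3$, $p\in\{abc,acb\}$, and $q\in\{bac,bca\}$, let $m_g(p,q)$ be the probability that agent 3 receives $c$ at $(p,q,abc)$.

**Lemma 6.** For $n=3$, every deterministic, strategyproof, and efficient rule $g$ satisfies
$$m_g(abc,bac)-m_g(acb,bac)=m_g(abc,bca)-m_g(acb,bca).\tag{3}$$

*Proof.* Define a directed graph $G(p,q)$ on the agents. It has an arc $j\to k$ if the third agent receives $c$ when $j$ reports $p$, $k$ reports $q$, and she ranks $c$ last. By strategyproofness, it does not matter whether she reports $abc$ or $bac$. By efficiency, $j$ then receives $a$ and $k$ receives $b$. The number $m_g(p,q)$ indicates whether the arc $1\to2$ is present.

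Suppose that $k$ reports $q$ and the other two agents rank $a$ first. By efficiency, one of these two receives $a$. By strategyproofness, neither can change which one by reordering $b$ and $c$. Call this agent $w$. Every arc into $k$ in $G(abc,q)$ or $G(acb,q)$ has tail $w$.

Moreover, $k$ is the head of an arc in $G(p,q)$ if and only if she receives $b$ for both ways of distributing $p$ and $abc$ among the other agents. For $p=abc$, this is immediate. For $p=acb$, it holds because efficiency gives $b$ to $k$ whenever the agent other than $w$ and $k$ reports $acb$. By strategyproofness for $k$, the set of heads thus depends only on $p$.

Interchanging $a$ and $b$ shows that each agent has at most one outgoing arc and that the set of tails depends only on $q$. All four graphs therefore have the same number of arcs. This number is two: by strategyproofness, $k$ is a head in $G(abc,bac)$ if and only if she does not receive $c$ at $(abc,abc,abc)$.

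If both values of $p$ yield the same heads, then $G(abc,q)=G(acb,q)$ for each $q$. Otherwise, the sets of heads are $\{k,u\}$ and $\{k,v\}$ with $\{k,u,v\}=N$. For fixed $q$, the two graphs share the arc into $k$ and have the same tails. The arcs into $u$ and $v$ thus have a common tail, which can only be $k$. So $G(acb,q)$ arises from $G(abc,q)$ by replacing $k\to u$ with $k\to v$. In both cases, the change does not depend on $q$, which proves (3). ∎

**Theorem 3.** For every $n\ge3$, some strategyproof and *ex post* efficient rule is not a convex combination, or even a linear combination, of deterministic rules with these properties. In particular, the polytope of strategyproof and *ex post* efficient rules has an extreme point that is not deterministic.

*Proof.* Let $n=3$. We change RSD only at the six profiles in which two agents report $xyc$ and one reports $yxc$, where $\{x,y\}=\{a,b\}$. Each of the two agents reporting $xyc$ faces an agent $j$ with ranking $abc$ and an agent $k$ with ranking $bac$. For exactly one of them, $k\equiv j+1\pmod 3$. Call her *marked*, and define $f$ by
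$$\begin{array}{l|ccc}
 & x & y & c\\ \hline
xyc\ \text{(marked)} & 1/2 & 0 & 1/2\\
xyc\ \text{(unmarked)} & 1/2 & 1/3 & 1/6\\
yxc & 0 & 2/3 & 1/3
\end{array}$$
This matrix mixes the efficient assignments $(c,x,y)$, $(x,y,c)$, and $(x,c,y)$ with weights $1/2$, $1/3$, and $1/6$. Hence, $f$ is *ex post* efficient.

The last row agrees with RSD, so strategyproofness only needs to be checked for an agent who faces $abc$ and $bac$. She has the following options.

- Ranking $c$ first yields $c$ for sure.
- Ranking $c$ second yields her reported top choice and $c$ with probability $1/2$ each.
- Ranking $c$ last yields her reported top choice with probability $1/2$ and $c$ with a probability $\lambda\le1/2$ that is the same for both such reports.

Truthful reporting always maximizes the probability of her best house and minimizes that of her worst. Thus, $f$ is strategyproof.

We have $m_f(abc,bac)=1/2$. At the other three profiles in (3), $f$ equals RSD, under which agent 3 receives $c$ exactly when she picks last. These three values are $1/3$. So $f$ violates (3), and Lemma 6 proves the claim for $n=3$.

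For $n>3$, we add dictators, as Brandt et al. do. Agents $4,\dots,n$ pick in this order. Then $f$ allocates the remaining three houses, which are labeled $a,b,c$ according to a fixed order of $H$. This rule is strategyproof and *ex post* efficient.

Now fix rankings for agents $4,\dots,n$ with distinct top choices. Let agents $1,2,3$ rank the three other houses first, followed by the rest in a fixed order. At such profiles, every serial dictatorship, and hence every efficient assignment, gives these three houses to agents $1,2,3$. Every deterministic, strategyproof, and efficient rule therefore restricts to such a rule for three agents. Our rule restricts to $f$, so it is not a linear combination of these rules. ∎

## 6 Conclusion

Table 1 relates the proofs in this paper to earlier ones. For four agents, contested top choices are determined first. Sets of three houses then follow from the two relations (A) and (B), and little remains to be done for complete profiles.

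| Range | Statement | Earlier proof | Proof here |
|---|---|---|---|
| $n\le4$ | the weak axioms characterize RSD | Ben Zaquen and Holzman (2026) | top sets |
| $n\ge5$ | the weak axioms admit other rules | Basteck and Ehlers (2025), even for the original axioms | transfer between two agents |
| $n\ge3$ | strategyproof and *ex post* efficient rules have a nondeterministic extreme point | Brandt et al. (2023), by computer | identity (3) |

*Table 1: Overview of results. The weak axioms are equal treatment of equals, support efficiency, and localizedness.*

Since (3) is linear and holds for RSD, mixing RSD with the rule from Theorem 3 yields three-agent rules arbitrarily close to RSD that cannot be decomposed. It would be interesting to describe all linear identities satisfied by deterministic, strategyproof, and efficient rules.
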